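# Capturing Regular Rule Bases: Why Octagons Need a Ninth Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Octagon embeddings were introduced with the guarantee that every regular base of composition rules can be captured without capturing any composition rule that it does not entail. We show that this guarantee is false. There is a regular rule base such that every octagon embedding which satisfies it, in any dimension, also captures an unintended regular rule. We then determine what is missing. For coordinate-wise polygon models which allow the eight side directions of an octagon, the guarantee holds if and only if they also allow a side with a finite positive slope other than 1. For octagons themselves, it holds for one layer of rules and fails for two. Finally, with one suitable extra direction, the worst-case dimension for $m$ relations and rule bodies of length at most $k$ is $k^{\Theta(m)}$, for $2\le k\le m$. The lower bound applies to every coordinate-wise model based on convex polygons with a bounded number of sides.

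## 1 Introduction

Knowledge graphs are often accompanied by rules such as

$$r_1(X,Y)\wedge r_2(Y,Z)\rightarrow r_3(X,Z).$$

Region based embeddings give such rules a geometric meaning. Each relation $r$ becomes a set $X_r$ of pairs of vectors, and the rule above is captured when the composition of $X_{r_1}$ and $X_{r_2}$ lies inside $X_{r_3}$. Before imposing a set of rules on an embedding, we would like to know that the geometry will not force other rules on us as well.

Charpenay and Schockaert [2024] studied this question for regions that are products of axis-aligned octagons. They showed that unintended rules can be unavoidable when a relation is repeated within a rule. Their Proposition 10 states that repetition is the only obstacle: if no non-trivial consequence of a rule base mentions a relation twice, then some octagon embedding captures precisely its consequences. Later work has used this statement as a point of comparison [Pavlović et al., 2025]. The accompanying construction uses $m^{\Theta(m)}$ coordinates for $m$ relations. It is thus natural to ask whether the class of rule bases can be enlarged, and whether the dimension can be reduced.

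We find that the class in fact has to be made smaller, as Proposition 10 is false. Our counterexample uses only hierarchy rules and composition rules with two body atoms. It exploits the fact that a step from $x$ to $y$ inside an octagon can be shifted without decreasing $y-x$. This makes it possible to take the steps of a path in the wrong order and still reach the same endpoint.

The same observation leads to a repair. A side with a finite positive slope other than 1 prevents such shifts. We prove that any one such direction restores the guarantee, while all the remaining directions together do not. We also determine the dimension that the repaired guarantee requires, up to a constant factor in the exponent. In particular, $O(m)$ rules with two body atoms can already force exponential dimension, even if the slopes of the polygons are unrestricted, as long as the number of sides is bounded.

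## 2 Preliminaries

**Rules.** Let $\mathcal R$ be a finite set of relations. For a non-empty word $w=s_1\dots s_k$ over $\mathcal R$, we write $w\subseteq r$ for the rule

$$s_1(X_0,X_1)\wedge\dots\wedge s_k(X_{k-1},X_k)\rightarrow r(X_0,X_k).$$

All rules in this paper have this form. A rule base $\mathcal K$ is a finite set of rules, which we can read as a context-free grammar. Let $(L_r)_{r\in\mathcal R}$ be the smallest family of sets such that $r\in L_r$, and such that $w_1\dots w_k\in L_r$ whenever $s_1\dots s_k\subseteq r$ is in $\mathcal K$ and $w_i\in L_{s_i}$ for all $i$.

Then $\mathcal K$ entails $w\subseteq r$ iff $w\in L_r$. For the non-trivial direction, interpret each $s$ as the set of pairs $(i,j)$ such that letters $i+1,\dots,j$ of $w$ form a word in $L_s$. This is a model of $\mathcal K$.

**Definition 1.** A rule is *regular* if no relation occurs in it twice. A rule base is *regular* if every rule it entails is regular or of the form $r\subseteq r$.

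This is the hypothesis of Proposition 10 of Charpenay and Schockaert [2024]. Let $\mathcal R_r$ be the set of relations occurring in words of $L_r$, so that $r\in\mathcal R_r$. If $\mathcal K$ is regular, then for each of its rules $s_1\dots s_k\subseteq r$,

$$\mathcal R_{s_1},\dots,\mathcal R_{s_k}\text{ are pairwise disjoint subsets of }\mathcal R_r.\tag{1}$$

To show that a rule base is regular, it suffices to give each relation a non-empty set, its *support*, such that in every rule the supports in the body are pairwise disjoint subsets of the support of the head. This property passes to all entailed rules by induction, and it excludes repetitions in rules other than $r\subseteq r$.

**Coordinate-wise embeddings.** A *coordinate* assigns a region in $\mathbb R^2$ to every relation. An embedding of dimension $n$ consists of $n$ coordinates, and represents $r$ by

$$X_r=\{(\mathbf x,\mathbf y)\in\mathbb R^n\times\mathbb R^n \mid (x_c,y_c)\in X_r^c\text{ for all }c\}.$$

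We write $\diamond$ for relational composition and put $X_{s_1\dots s_k}=X_{s_1}\diamond\dots\diamond X_{s_k}$. Composition acts on each coordinate separately. We omit the superscript $c$ when working within one coordinate.

**Capturing rules.** An embedding *captures* $w\subseteq r$ if $X_w\subseteq X_r$. It *satisfies* $\mathcal K$ if it captures all rules in $\mathcal K$, and it is *exact* for $\mathcal K$ if it captures precisely the entailed rules.

When $X_w\neq\emptyset$, the rule $w\subseteq r$ is captured iff it holds in every coordinate. In an exact embedding of a regular rule base, no $X_w$ is empty, since otherwise $ww\subseteq r$ would be captured.

## 3 Modelling Relations with Fixed Directions

The *direction* of a half-plane $\alpha x+\beta y\le\theta$ is the non-zero vector $(\alpha,\beta)$, taken up to positive scaling. For a set $\Theta$ of directions, a $\Theta$-region is a finite intersection of half-planes with directions in $\Theta$. A $\Theta$-embedding is an embedding which only uses such regions. Octagons correspond to

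$$\Theta_8=\{(\pm1,0),(0,\pm1),(\pm1,\pm1)\}.$$

Our negative results allow unbounded regions, while our constructions only use bounded ones.

**Definition 2.** A direction $(\alpha,\beta)$ is *skew* if $\alpha\beta<0$ and $\alpha+\beta\ne0$, i.e. if its boundary lines have a finite positive slope other than 1. A region is *skew-free* if it is a finite intersection of half-planes whose directions are not skew.

Octagons are skew-free. Let us call $y-x$ the *gain* of the point $(x,y)$. The next result says that, in a skew-free region, steps can be shifted without losing gain. Proofs are given in the appendix.

**Proposition 1.** *Let $X$ be skew-free and let $(x,y)\in X$.*

*(a) If $y'\ge y$ and some point of $X$ has second component at least $y'$, then $X$ contains a point $(x',y')$ with gain at least $y-x$.*

*(b) If $x'\le x$ and some point of $X$ has first component at most $x'$, then $X$ contains a point $(x',y')$ with gain at least $y-x$.*

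*(c) If $x\le y\le z$, $(y,z)\in X$, and some point of $X$ has gain at least $z-x$, then $(x,z)\in X$.*

To see why this matters, consider the rules

$$a\subseteq s,\qquad ac\subseteq s,\qquad sb\subseteq r.\tag{2}$$

They do not entail $abc\subseteq r$. Suppose we try to witness this with the $abc$-path $0\to1\to2\to3$. If the $a$-step can be shifted to $1\to2$, then $X_s$ contains $(0,1)$ and $(1,3)$. By (b) and convexity, it also contains $(0,2)$. If the $b$-step can be shifted to $2\to3$, we obtain $(0,3)\in X_r$, and the witness is lost. We could block these shifts by restricting domains and ranges, but along a sufficiently long path, this makes some composition empty.

## 4 Expressivity of Polygon Embeddings

### 4.1 Capturing Rules without Skew Directions

Let all indices range over $\{0,\dots,36\}$. We use relations $f_{ij}$ and $t_{ij}$ for $i<j$, and relations $s_q$ and $s'_q$ for each quadruple $q=(g,h,i,j)$ with $g<h<i<j$. For all $i<h<j$, the rule base $\mathcal K^*$ contains

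$$f_{ih}f_{hj}\subseteq f_{ij},\qquad f_{ih}\subseteq t_{ij},\qquad f_{hj}\subseteq t_{ij},\tag{3}$$

$$t_{ih}f_{hj}\subseteq t_{ij},\qquad f_{ih}t_{hj}\subseteq t_{ij}.\tag{4}$$

For each quadruple $q=(g,h,i,j)$, it also contains a copy of (2) and of its mirror image:

$$f_{gh}\subseteq s_q,\qquad f_{gh}f_{ij}\subseteq s_q,\qquad s_qf_{hi}\subseteq t_{gj},\tag{5}$$

$$f_{ij}\subseteq s'_q,\qquad f_{gh}f_{ij}\subseteq s'_q,\qquad f_{hi}s'_q\subseteq t_{gj}.\tag{6}$$

Intuitively, $f_{ij}$ describes a correct traversal from position $i$ to position $j$, whereas $t_{ij}$ describes a traversal with missing or misplaced steps. We have not tried to minimise the size of this example.

**Proposition 2.** *The rule base $\mathcal K^*$ is regular. Every embedding with skew-free regions which satisfies $\mathcal K^*$ captures a regular rule that $\mathcal K^*$ does not entail. In particular, $\mathcal K^*$ has no exact octagon embedding, in any dimension.*

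This refutes Proposition 10 of Charpenay and Schockaert [2024]. The rules (2) also locate the error in its proof. A lemma in their appendix asserts that, in their construction, the lower $x$-bound of a relation $s$ outside the tested body can equal the first position of that body contributing to $s$ only if the contributing positions are contiguous. For the body $abc$ and the rules (2), these positions are 1 and 3. Yet the octagon of $s$ contains that of $a$, so its lower bound is 1.

We can say precisely how much chaining octagons tolerate. A rule base has *depth at most $d$* if its relations can be given ranks in $\{0,\dots,d\}$ such that the head of each rule has a higher rank than all relations in its body.

**Proposition 3.** *Every regular rule base of depth at most 1 has an exact octagon embedding. Some regular rule base of depth at most 2 has none.*

### 4.2 Capturing Rules with a Skew Direction

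We now show that any single skew direction removes the obstruction.

**Proposition 4.** *Let $\Theta\supseteq\Theta_8$ contain a skew direction. Every regular rule base with $m$ relations and bodies of length at most $k$ has an exact $\Theta$-embedding of dimension at most $m+2^m+m^2(2k+2)^m$.*

From Charpenay and Schockaert [2024] we take the idea of testing a rule body in a dedicated coordinate, where each relation has a minimal input and a maximal gain. We use the skew side to make this maximal gain available only near the intended position. A misplaced step then causes a loss which later rule applications cannot recover. Geometrically decreasing gains allow all regions to contain the origin, so that no composition is empty.

Propositions 2 and 4 together give a complete classification.

**Proposition 5.** *Let $\Theta\supseteq\Theta_8$. Every regular rule base has an exact $\Theta$-embedding if and only if $\Theta$ contains a skew direction.*

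For instance, it is enough to add constraints of the form $2y-x\le\theta$ to the octagon model. Adding sides of every negative slope is not enough.

## 5 Dimensionality of Polygon Embeddings

For bodies of bounded length, Proposition 4 uses $2^{O(m)}$ coordinates. The next result shows that this cannot be substantially improved, even when the slopes are chosen freely for each relation and coordinate.

**Proposition 6.** *There are constants $c_0>0$ and $m_0$ such that the following holds for all $m\ge m_0$ and $2\le k\le m$. There is a regular rule base, with at most $m$ relations and bodies of length at most $k$, such that every exact embedding whose planar regions are intersections of at most $\sigma$ closed half-planes has dimension*

$$n\ \ge\ k^{c_0m}/\sigma^3 .$$

*For $k=2$, this rule base has $O(m)$ rules.*

For every fixed finite $\Theta\supseteq\Theta_8$ with a skew direction, the worst-case dimension is therefore $k^{\Theta(m)}$. Taking $\sigma=4$, the lower bound also covers the parallelograms of ExpressivE [Pavlović and Sallinger, 2023]. The proof uses a rule base whose consequences encode inner products modulo 2, and shows that one side of one polygon excludes only a small fraction of the unintended rules.

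## 6 Related Work

The study of rules in terms of convex regions goes back to Gutiérrez-Basulto and Schockaert [2018], who did not require regions to be products of planar sets. ExpressivE [Pavlović and Sallinger, 2023] captures individual composition rules with such products. The closest work to ours is that of Charpenay and Schockaert [2024], whose definitions we use. Their impossibility results rely on mutual exclusion, asymmetry or repeated relations, none of which occurs in $\mathcal K^*$.

Pavlović et al. [2025] use the grammar view of rule bases to analyse ReshufflE, which captures left-regular rule bases and bounded inference with arbitrary closed path rules. ReshufflE compares different coordinates, so our negative results do not apply to it.

Charpenay and Schockaert [2025] report that MuRE captures the same class of rule bases as earlier region based models. MuRE has learnable scale factors and is thus not covered by Proposition 2. By comparison, Proposition 4 uses just one extra slope, which can be prescribed independently of the rule base. A recent paper [ICML, 2026] reports both limitations of convex coordinate-wise models and room for improving on existing ones. Our comparison with these last two papers is based on their abstracts. We are not aware of an earlier counterexample to the octagon guarantee, or of a classification such as Proposition 5.

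## 7 Conclusions

Octagon embeddings cannot exactly capture all regular rule bases. Among their extensions by further side directions, those with a skew direction are precisely the ones that can. Fixing all angles at multiples of 45 degrees thus has a provable cost in expressivity. Relaxing the angles does not lead to compact embeddings, however, since polygons with a bounded number of sides need exponentially many coordinates for some rule bases of linear size. It remains open which individual regular rule bases have exact octagon embeddings, and whether cross-coordinate octagons can capture all of them in polynomial dimension.

## A Modelling Relations with Fixed Directions

We use two symmetries. *Negation* maps $(x,y)$ to $(-x,-y)$ and preserves compositions. *Mirroring* maps $(x,y)$ to $(-y,-x)$, preserves gains and reverses the order of compositions. They map the direction $(\alpha,\beta)$ to $(-\alpha,-\beta)$ and $(-\beta,-\alpha)$ respectively, so both preserve $\Theta_8$ and skewness.

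**Proof of Proposition 1.** (a) By convexity, $X$ contains some point $(z,y')$. Let $\delta=y'-y\ge0$. If $z\le x+\delta$, this point has the required gain.

Otherwise, we show that $(x+\delta,y+\delta)\in X$. Consider a defining inequality with direction $(\alpha,\beta)$. If $\alpha\ge0$, it holds at this point because it holds at $(z,y')$. If $\alpha<0$, then $\alpha+\beta\le0$, as the direction is not skew. The inequality then holds because it holds at $(x,y)$.

(b) This is the mirror image of (a).

(c) A defining inequality with $\alpha\ge0$ holds at $(x,z)$ because it holds at $(y,z)$. One with $\beta\le0$ holds because it holds at $(x,y)$. In the remaining case $\alpha<0<\beta$, so $\alpha=-\beta$. The inequality is then an upper bound on the gain, and it is satisfied by a point whose gain is at least $z-x$. ∎

## B Expressivity of Polygon Embeddings

### B.1 Capturing Rules: The Counterexample

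**Lemma 1.** *Let $x_0,\dots,x_{36}\in\mathbb R$. Let $F_{ij},T_{ij},S_q,S'_q$ be skew-free regions, indexed as in Section 4.1, such that:*

- *$(x_i,x_j)\in F_{ij}$ for all $i<j$;*
- *$F_{ih}\cup F_{hj}\subseteq T_{ij}$ for all $i<h<j$;*
- *$F_{gh}\subseteq S_q$, $F_{ij}\subseteq S'_q$ and $\emptyset\ne F_{gh}\diamond F_{ij}\subseteq S_q\cap S'_q$ for all $q=(g,h,i,j)$.*

*Then $(x_i,x_j)\in T_{ij}$ for some $i<j$, or $(x_g,x_j)\in(S_q\diamond F_{hi})\cup(F_{hi}\diamond S'_q)$ for some $q=(g,h,i,j)$.*

*Proof.* Suppose that neither conclusion holds. Every sequence of $6^2+1$ real numbers has a weakly monotone subsequence of length 7 [Erdős and Szekeres, 1935]. We keep only the indices of such a subsequence and rename them $0,\dots,6$. After negation if necessary, we have $x_0\le\dots\le x_6$.

The region $T_{i,i+2}$ contains $(x_i,x_{i+1})$ and $(x_{i+1},x_{i+2})$, but not $(x_i,x_{i+2})$. By Proposition 1(c),

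$$\text{every point of }T_{i,i+2}\text{ has gain less than }x_{i+2}-x_i.\tag{7}$$

We claim that in one of $F_{01}$ and $F_{12}$, all points have second component less than $x_3$. Suppose not. Applying Proposition 1(a) to $(x_0,x_1)$ and to $(x_1,x_2)$, we obtain points

$$(u,x_2)\in F_{01}\ \text{ with }\ u\le x_0+(x_2-x_1),$$

$$(v,x_3)\in F_{12}\ \text{ with }\ v\le x_1+(x_3-x_2).$$

Since $F_{01}\subseteq T_{02}$ and $F_{12}\subseteq T_{13}$, it follows from (7) that $u>x_0$ and $v>x_1$.

Let $S=S_{(0,1,2,3)}$. This region contains $(x_0,x_1)\in F_{01}$ and $(u,x_3)\in F_{01}\diamond F_{23}$. By Proposition 1(b), it contains a point $(x_0,y)$ with

$$y\ \ge\ x_0+x_3-u\ \ge\ x_1+x_3-x_2\ \ge\ v.$$

As $x_1<v\le y$, convexity gives $(x_0,v)\in S$. Hence $(x_0,x_3)\in S\diamond F_{12}$, contrary to our assumption. This proves the claim.

All our assumptions are preserved if we mirror the regions, reverse the order of the indices, replace $x_i$ by $-x_{6-i}$, and exchange the roles of $S_q$ and $S'_q$. The claim thus also shows that in one of $F_{45}$ and $F_{56}$, all points have first component greater than $x_3$.

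We have found $F\in\{F_{01},F_{12}\}$ and $F'\in\{F_{45},F_{56}\}$ with $F\diamond F'=\emptyset$. This contradicts the third hypothesis. ∎

**Proof of Proposition 2.** Give $f_{ij}$ and $t_{ij}$ the support $(i,j]$, and give $s_q$ and $s'_q$ the support $(g,h]\cup(i,j]$. These supports show that $\mathcal K^*$ is regular.

We next show that $\mathcal K^*$ does not entail the regular rule

$$f_{01}f_{12}\dots f_{35,36}\subseteq t_{0,36}.\tag{8}$$

On the domain $\{0,\dots,36\}$, interpret $f_{ij}$ as $\{(i,j)\}$, $s_q$ as $\{(g,h)\}$, $s'_q$ as $\{(i,j)\}$, and $t_{ij}$ as

$$\{(i',j')\mid i\le i'<j'\le j\}\setminus\{(i,j)\}.$$

The rules (3) clearly hold. The bodies in (4) only produce pairs $(i',j)$ with $i'>i$ and pairs $(i,j')$ with $j'<j$. In (5) and (6), the body $f_{gh}f_{ij}$ is empty, and the last bodies produce $(g,i)$ and $(h,j)$, which belong to $t_{gj}$. We thus have a model of $\mathcal K^*$, in which the pair $(0,36)$ violates (8).

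Now consider an embedding with skew-free regions which satisfies $\mathcal K^*$. Suppose that $X_{ab}=\emptyset$ for two distinct relations $a,b$. Choose $f_{i,i+1}\notin\{a,b\}$. The regular rule $ab\subseteq f_{i,i+1}$ is captured, and it is not entailed because $f_{i,i+1}$ is not the head of any rule. We may thus assume that all these compositions are non-empty. Every rule of $\mathcal K^*$ then holds in every coordinate.

We show that (8) is captured. Fix a coordinate and a path $x_0,\dots,x_{36}$ for the body of (8). By (3), (5) and (6), the regions of this coordinate satisfy the hypotheses of Lemma 1. In view of the last rules in (5) and (6), either conclusion of the lemma gives $(x_i,x_j)\in X_{t_{ij}}$ for some $i<j$. At most two applications of (4) then give $(x_0,x_{36})\in X_{t_{0,36}}$. ∎

### B.2 Capturing Rules: Bounded Depth

Let $\mathcal K$ be regular. We call a coordinate *admissible* if it satisfies $\mathcal K$ and all its regions share a point of the form $(\tau,\tau)$. Such a coordinate satisfies all entailed rules and has no empty compositions. A collection of admissible coordinates is therefore exact as soon as every non-entailed rule fails in one of them.

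**Lemma 2.** *There are $|\mathcal R|$ admissible octagon coordinates such that, if a non-entailed rule $w\subseteq r$ holds in all of them, then it is regular and all letters of $w$ belong to $\mathcal R_r$.*

*Proof.* For $a\in\mathcal R$, let $e_a(s)=1$ if $a\in\mathcal R_s$, and $e_a(s)=0$ otherwise. The coordinate for $a$ is given by

$$X_s=\{(x,y)\in[0,2]^2\mid y-x\le e_a(s)\}.$$

It is admissible by (1). For $w=s_1\dots s_\ell$, the region $X_w$ contains $(0,\min(2,\sum_i e_a(s_i)))$. Hence $w\subseteq r$ fails whenever $\sum_ie_a(s_i)>e_a(r)$.

This happens if $a$ is repeated in $w$, or if $a$ is a letter of $w$ outside $\mathcal R_r$. It also happens if $w$ contains both $r$ and another letter $a\in\mathcal R_r$. ∎

**Proof of Proposition 3.** Let $\mathcal K$ have depth at most 1. We use the coordinates of Lemma 2, and add one for each of the finitely many remaining non-entailed rules $p_1\dots p_\ell\subseteq r$. In such a rule, the $p_j$ are distinct relations of rank 0, and $r$ has rank 1. Let $\tau=\ell-\frac12$ and

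$$X_{p_j}=\{(x,y)\in[0,\ell]^2\mid x\ge j-1,\ y-x\le1\},$$

$$X_r=\{(x,y)\in[0,\ell]^2\mid y-x\le\tau\}.$$

The other relations of rank 0 are mapped to $\{(\tau,\tau)\}$, and the other relations of rank 1 to $[0,\ell]^2$. All regions contain $(\tau,\tau)$, and the path $0,1,\dots,\ell$ violates $p_1\dots p_\ell\subseteq r$.

Only rules of $\mathcal K$ with head $r$ could fail. Suppose that the body of such a rule has a path with gain greater than $\tau$. The body must then contain every $p_j$, and by regularity it contains each exactly once. The path starts below $\frac12$ and ends above $\tau$. After passing $i$ of the relations $p_j$, it therefore lies strictly between $i-\frac12$ and $i+\frac12$.

In particular the path never visits $\tau$, so the body has no other letters. Moreover, each $p_j$ is preceded by at least $j-1$ letters. The body is thus $p_1\dots p_\ell$, a contradiction. Hence the coordinate is admissible.

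For the second statement, take relations $a_1,\dots,a_{36}$ and put $w_{ij}=a_{i+1}\dots a_j$, with $w_{ii}$ empty. For all $i<j$, we include the rules

$$w_{0i}\,t_{ij}\,w_{j,36}\subseteq r,\qquad w_{ih}\subseteq t_{ij},\qquad w_{hj}\subseteq t_{ij}\qquad(i<h<j).$$

For all $q=(g,h,i,j)$, we include

$$w_{gh}\subseteq s_q,\qquad w_{gh}w_{ij}\subseteq s_q,\qquad w_{0g}\,s_q\,w_{hi}\,w_{j,36}\subseteq r,$$

$$w_{ij}\subseteq s'_q,\qquad w_{gh}w_{ij}\subseteq s'_q,\qquad w_{0g}\,w_{hi}\,s'_q\,w_{j,36}\subseteq r.$$

This rule base has depth at most 2. It is regular, by the earlier supports together with $(i-1,i]$ for $a_i$ and $(0,36]$ for $r$. Every word of $L_r$ over $a_1,\dots,a_{36}$ omits a letter or has two letters out of order, so $w_{0,36}\subseteq r$ is not entailed.

Suppose there is an exact octagon embedding. Then no composition is empty, and all the rules hold in every coordinate. Fix a coordinate and a path $x_0,\dots,x_{36}$ for $w_{0,36}$. The regions $F_{ij}=X_{w_{ij}}$ are octagons, since Fourier–Motzkin elimination of an intermediate variable only produces directions in $\Theta_8$. Lemma 1 thus applies, and either conclusion gives $(x_0,x_{36})\in X_r$. Hence $w_{0,36}\subseteq r$ is captured, a contradiction. ∎

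### B.3 Capturing Rules: One Skew Direction

Let $\mathcal K$ be regular. Using negation and mirroring, we may assume that the skew direction is $(-1,1+\kappa)$ with $\kappa>0$. Mirroring requires us to reverse all rule bodies, which preserves regularity, $m$ and $k$. Let $\varepsilon=\min(1,\kappa)$.

A *pattern* $(P,p)$ consists of a non-empty set $P\subseteq\mathcal R$ and a possibly empty word $p$ over $P$ without repetitions. It divides $P$ into *levels* $P_1,\dots,P_\ell$. These are the letters of $p$, as singletons and in order, followed by the set of remaining letters if there are any.

A *run* is a non-empty word over $P$ without repetitions, in which the level increases by 0 or 1 from each letter to the next. The runs that use all of $P$ are precisely the orderings of $P$ that start with $p$.

We associate a coordinate with the pattern. Put $z_{\ell+1}=0$ and $z_\ell=-1$, and for $j=\ell,\dots,1$ define

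$$\omega_j=1+(1+\kappa)|z_j|,\qquad z_{j-1}=z_j-|P_j|\,\omega_j.$$

Then $z_{j+1}\ge z_j+1$ for all $j$. Each letter at level $j$ has *weight* $\omega_j>1$.

For a relation $r$, let $A_r=\mathcal R_r\cap P$ and let $W_r$ be the total weight of $A_r$. If $A_r=\emptyset$, we put $X_r=\{(0,0)\}$. Otherwise, let $\mathrm{lo}(r)$ and $\mathrm{hi}(r)$ be the lowest and highest levels in $A_r$. We call $r$ *complete* if $L_r$ contains a run whose set of letters is $A_r$. We let $X_r$ consist of the points $(x,y)\in[z_0,0]^2$ such that

$$x\ge z_{\mathrm{lo}(r)-1},\tag{9}$$

$$y-x+\kappa\,(y-z_{\mathrm{hi}(r)})\le W_r,\tag{10}$$

$$y-x\le\begin{cases}W_r&\text{if $r$ is complete,}\\ W_r-\varepsilon&\text{otherwise.}\end{cases}\tag{11}$$

These are $\Theta$-regions. They all contain the origin, because $\kappa|z_{\mathrm{hi}(r)}|\le\omega_{\mathrm{hi}(r)}\le W_r$ and $W_r>\varepsilon$.

**Lemma 3.** *Suppose that $A_s\ne\emptyset$ and that $(x,y)\in X_s$ has gain greater than $W_s-\varepsilon$. Then $s$ is complete, and*

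$$z_{\mathrm{lo}(s)-1}\le x<z_{\mathrm{lo}(s)},\qquad z_{\mathrm{hi}(s)-1}<y<z_{\mathrm{hi}(s)+1}.$$

*In particular, $x<0$ and $y<0$.*

*Proof.* Write $i=\mathrm{lo}(s)$ and $j=\mathrm{hi}(s)$. Completeness follows from (11), and the lower bound on $x$ is (9). By (10) we have $\kappa(y-z_j)<\varepsilon\le\kappa$, so $y<z_j+1\le z_{j+1}\le 0$. Next,

$$x<y-W_s+\varepsilon<1-\omega_i<z_i.$$

Finally, since $s$ is complete, $A_s$ meets all levels from $i$ to $j$. The levels below $j$ are singletons, so $W_s\ge z_{j-1}-z_{i-1}+\omega_j$. Therefore

$$y>x+W_s-\varepsilon\ge z_{j-1}+\omega_j-1>z_{j-1}.\qquad∎$$

**Lemma 4.** *The coordinate associated with $(P,p)$ is admissible.*

*Proof.* Let $s_1\dots s_d\subseteq r$ be a rule of $\mathcal K$, and let $x_0,\dots,x_d$ be a path for its body. We show that $(x_0,x_d)\in X_r$. If all sets $A_{s_i}$ are empty, this point is the origin. We may thus assume that some $A_{s_i}$, and hence $A_r$, is non-empty.

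The point lies in $[z_0,0]^2$. Step $i$ of the path has gain at most $W_{s_i}$, and $\sum_iW_{s_i}\le W_r$ by (1).

For (9), either $A_{s_1}=\emptyset$ and $x_0=0$, or $x_0\ge z_{\mathrm{lo}(s_1)-1}\ge z_{\mathrm{lo}(r)-1}$.

For (10), let $h$ be the last index with $A_{s_h}\ne\emptyset$. Then $x_d=x_h$, since both are 0 if $h<d$. Using $z_{\mathrm{hi}(s_h)}\le z_{\mathrm{hi}(r)}$, and (10) for $s_h$, we find

$$x_d-x_0+\kappa(x_d-z_{\mathrm{hi}(r)})\le (x_{h-1}-x_0)+W_{s_h}\le W_r.$$

For (11), we know that $x_d-x_0\le W_r$. It remains to show that $r$ is complete if $x_d-x_0>W_r-\varepsilon$. In that case, the sets $A_{s_i}$ partition $A_r$, since every weight exceeds $\varepsilon$. Moreover, each step $i$ has gain greater than $W_{s_i}-\varepsilon$.

By Lemma 3, a step with $A_{s_i}\neq\emptyset$ has two negative endpoints. It cannot be adjacent to a step whose region is $\{(0,0)\}$. Hence all sets $A_{s_i}$ are non-empty, and all $s_i$ are complete. Applying Lemma 3 on both sides of $x_i$, for $0<i<d$, gives

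$$z_{\mathrm{hi}(s_i)-1}<x_i<z_{\mathrm{lo}(s_{i+1})},\qquad z_{\mathrm{lo}(s_{i+1})-1}\le x_i<z_{\mathrm{hi}(s_i)+1}.$$

It follows that $\mathrm{hi}(s_i)\le\mathrm{lo}(s_{i+1})\le\mathrm{hi}(s_i)+1$. The runs witnessing the completeness of $s_1,\dots,s_d$ thus concatenate to a run. This run belongs to $L_r$ and has letter set $A_r$, so $r$ is complete. ∎

**Lemma 5.** *Let $w$ be an ordering of $P$ that starts with $p$. If $L_r$ contains no ordering of $P$ that starts with $p$, then $w\subseteq r$ fails in the coordinate associated with $(P,p)$.*

*Proof.* Consider the path which starts at $z_0$ and adds the weight of each letter of $w$ in turn. It ends at $z_\ell$.

The step for a letter $a$ at level $j$ stays within $[z_{j-1},z_j]$ and has gain $\omega_j\le W_a$. Since $\mathrm{lo}(a)\le j\le\mathrm{hi}(a)$, it satisfies (9) and (10). If $A_a=\{a\}$ then $a$ is complete, and otherwise $W_a-\varepsilon>\omega_j$. In both cases, (11) holds too. Hence $(z_0,z_\ell)\in X_w$.

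The gain of this point is the total weight of $P$. By assumption, either $A_r\ne P$ or $r$ is not complete. All points of $X_r$ thus have a smaller gain. ∎

To bound the number of patterns that we need, we count the entailed bodies.

**Lemma 6.** *If $\mathcal K$ is regular, with $m$ relations and bodies of length at most $k$, then $|\bigcup_rL_r|\le(2k+2)^m$.*

*Proof.* Let $w\in L_r$ have letter set $P$, and fix a derivation tree for $w$. By (1), if two nodes labelled $s$ and $s'$ are incomparable, then $\mathcal R_s\cap\mathcal R_{s'}=\emptyset$. The leaves in the subtree of a node labelled $s$ are therefore exactly the letters in $P\cap\mathcal R_s$.

Call a node *marked* if it has a sibling. Distinct marked nodes have distinct labels. For incomparable nodes, this follows from the disjointness above. For comparable nodes, a common label $s$ would give a word in $L_s$ of length at least 2 containing $s$.

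Define $\varphi(s)\in\{0,\dots,k\}$ as the position of the marked node labelled $s$ among its siblings, or 0 if there is no such node. We claim that $(P,\varphi)$ determines $w$.

Let $a,b\in P$ be distinct. The marked nodes whose subtrees contain $a$ but not $b$ form a chain, with strictly increasing leaf sets. The largest is a child of the lowest common ancestor of $a$ and $b$. Since $(P,\varphi)$ determines the labels and leaf sets of all marked nodes, it determines the position of this child. It likewise determines the position of the child containing $b$, and hence the order of $a$ and $b$ in $w$.

There are at most $2^m(k+1)^m$ pairs $(P,\varphi)$. ∎

**Proof of Proposition 4.** We start with the $m$ coordinates of Lemma 2. Let $w\subseteq r$ be a remaining non-entailed rule. Then $w$ is an ordering of some set $P$. Let $p$ be the shortest prefix of $w$ such that no ordering of $P$ in $L_r$ starts with $p$. It exists because $w\notin L_r$. We add the coordinate associated with $(P,p)$. By Lemmas 4 and 5, the resulting embedding is exact.

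At most $2^m$ of these patterns have an empty word $p$. In any other pattern, deleting the last letter of $p$ leaves a prefix of some word in $\bigcup_rL_r$ with letter set $P$. The pattern is determined by this word, the length of $p$ and the last letter of $p$. By Lemma 6, there are at most $m^2(2k+2)^m$ such patterns. ∎

## C Dimensionality of Polygon Embeddings

Call the intersection of a closed vertical strip and an open half-plane a *column*, allowing degenerate and empty strips. The following lemma combines the standard Fourier argument for inner products [Chor and Goldreich, 1988] with the sampling proof of the packing bound of Dudley [1978].

**Lemma 7.** *Let $D\ge1$ and $N=2^D$. Assign points $p_\xi\in\mathbb R^2$ to some of the vectors $\xi\in\mathbb F_2^D$, and a column $C_\eta$ to each $\eta\in\mathbb F_2^D$. Suppose that $p_\xi\in C_\eta$ implies $\langle\xi,\eta\rangle=1$. Then there are $O(D^4N^{13/7})$ pairs $(\xi,\eta)$ with $p_\xi\in C_\eta$.*

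*Proof.* Let $I_\eta=\{\xi\mid p_\xi\in C_\eta\}$, $\delta=N^{-1/7}$ and $Y=\{\eta\mid |I_\eta|\ge\delta N\}$. Call $\eta,\eta'\in Y$ *close* if $|I_\eta\triangle I_{\eta'}|\le\delta N/4$. In that case,

$$\sum_{\xi\in I_\eta}(-1)^{\langle\xi,\eta'\rangle}\le-|I_\eta|+2|I_\eta\setminus I_{\eta'}|\le-\delta N/2.$$

By Parseval's identity, the squares of these sums, over all $\eta'\in\mathbb F_2^D$, add up to $N|I_\eta|\le N^2$. Each $\eta$ is thus close to at most $4/\delta^2$ vectors, including itself. We can greedily choose $Y'\subseteq Y$ with $|Y'|\ge\delta^2|Y|/4$ and no two distinct elements close.

Sample $h=\lceil 8\delta^{-1}\ln N\rceil$ vectors independently and uniformly. For distinct $\eta,\eta'\in Y'$, the sample misses $I_\eta\triangle I_{\eta'}$ with probability at most $(1-\delta/4)^h\le N^{-2}$. There is therefore a sample on which the sets $I_\eta$, for $\eta\in Y'$, are all different.

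Vertical strips and half-planes each cut out $O(h^2)$ subsets of $h$ points in the plane. Hence $|Y'|=O(h^4)$ and $|Y|=O(\delta^{-6}D^4)$. The number of pairs is at most $\delta N^2+N|Y|=O(D^4N^{13/7})$. ∎

**Lemma 8.** *If all regions of a coordinate are bounded and defined by at most $\rho$ linear inequalities, and $|w|\le m$, then $X_w$ has at most $4m^2\rho$ vertices.*

*Proof.* Let $A$ and $B$ be bounded regions, each defined by at most $\rho'$ inequalities. Then $A\diamond B$ is a projection of a polytope in $\mathbb R^3$ defined by at most $2\rho'$ inequalities. This polytope has at most $4\rho'$ vertices, by Euler's formula in the full-dimensional case and directly otherwise.

Hence $A\diamond B$ has at most $4\rho'$ vertices, and can be defined by at most $4\rho'$ inequalities. Splitting $w$ into halves recursively gives the bound $4^{\lceil\log_2m\rceil}\rho\le4m^2\rho$. ∎

**Proof of Proposition 6.** We first construct the rule base. Let $b\ge2$, $t\ge1$ and $d=\lfloor\log_2b!\rfloor$. For each $i\in\{1,\dots,t\}$, take two fresh sets of $b$ relations. Fix injective maps $u_i$ and $v_i$ from $\mathbb F_2^d$ to the orderings of the first and the second set respectively. With further relations $r_i^e$, for $0\le i\le t$ and $e\in\mathbb F_2$, the rules are

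$$u_i(\xi)\;r_{i-1}^e\;v_i(\eta)\ \subseteq\ r_i^{\,e+\langle\xi,\eta\rangle}\qquad(1\le i\le t,\ \ \xi,\eta\in\mathbb F_2^d,\ \ e\in\mathbb F_2).$$

There are $(2b+2)t+2$ relations, and the bodies have length $2b+1$. To see that the rule base is regular, give the relations in the fresh sets distinct singleton supports, and give $r_0^0$ and $r_0^1$ one further common singleton. Give each head the union of the supports in its bodies.

If $k\ge5$, we choose

$$b=\min(\lfloor(k-1)/2\rfloor,\lfloor m/4\rfloor),\qquad t=\lfloor(m-2)/(2b+2)\rfloor.$$

If $k\le4$, we choose $b=2$ and $t=\lfloor(m-2)/30\rfloor$, and split each of the $8t$ rules into four binary rules using three fresh relations. This gives $30t+2$ relations and $32t$ rules. It preserves regularity, as well as entailment over the original relations. In both cases, $D=td=\Omega(m\log k)$.

For $\xi=(\xi_1,\dots,\xi_t)$ and $\eta=(\eta_1,\dots,\eta_t)$ in $\mathbb F_2^D$, put

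$$U(\xi)=u_t(\xi_t)\dots u_1(\xi_1)\,r_0^0,\qquad V(\eta)=v_1(\eta_1)\dots v_t(\eta_t).$$

These words have length at most $m$. By induction on $t$, the rule $U(\xi)V(\eta)\subseteq r_t^0$ is entailed iff $\langle\xi,\eta\rangle=0$.

Now consider an exact embedding of dimension $n$, and let $N=2^D$. The relation $r_t^0$ has at most $n\sigma$ defining inequalities. If $\langle\xi,\eta\rangle=0$, no path for $U(\xi)V(\eta)$ violates any of them, as entailed rules hold in every coordinate. For each of the $N(N-1)/2$ other pairs, some path in some coordinate violates one.

Fix one such path per pair, and intersect all planar regions with a square that is large enough to preserve these paths. Both properties above remain true, with respect to the original inequalities of $r_t^0$. By Lemma 8, the planar regions $X_{U(\xi)}$ and $X_{V(\eta)}$ now have at most $M=4m^2(\sigma+4)$ vertices.

Fix one of the inequalities, say $\alpha x+\beta y\le\theta$. In its coordinate, define

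$$f_\xi(z)=\max\{\alpha x\mid(x,z)\in X_{U(\xi)}\},$$

$$g_\eta(z)=\min\{\theta-\beta y\mid(z,y)\in X_{V(\eta)}\}.$$

These are continuous piecewise linear functions on compact, possibly empty, intervals. Each has at most $M$ breakpoints, including the endpoints, and at most $M$ pieces. We count a one-point graph as a piece.

The pair $(\xi,\eta)$ violates the inequality iff $f_\xi(z)>g_\eta(z)$ for some $z$ in both domains. The maximum of $f_\xi-g_\eta$ is attained at a breakpoint of one of the two functions. A violation therefore occurs iff a breakpoint of the graph of $f_\xi$ lies strictly above a piece of $g_\eta$, or a breakpoint of the graph of $g_\eta$ lies strictly below a piece of $f_\xi$.

Number the breakpoints and pieces of each function from left to right. Choosing one of the two alternatives, a breakpoint number and a piece number covers the violating pairs by at most $2M^2$ classes. The points strictly above a piece form a column, as do the points strictly below it. Lemma 7 thus applies to each class, with $\xi$ and $\eta$ exchanged for the second alternative. Summing over all classes and inequalities, we obtain

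$$\tfrac12N(N-1)\ \le\ n\sigma\cdot2M^2\cdot O(D^4N^{13/7}),$$

and hence

$$n=\Omega\!\left(\frac{2^{D/7}}{\sigma^3m^4D^4}\right).$$

Since $D=\Omega(m\log k)$, this is at least $k^{c_0m}/\sigma^3$ for an absolute constant $c_0>0$ and all sufficiently large $m$. ∎

## References

[Charpenay and Schockaert, 2024] V. Charpenay and S. Schockaert. Capturing knowledge graphs and rules with octagon embeddings. In *IJCAI*, 2024. Version with appendix: arXiv:2401.16270.

[Charpenay and Schockaert, 2025] V. Charpenay and S. Schockaert. Less is MuRE: Revisiting shallow knowledge graph embeddings. In *EMNLP*, 2025.

[Chor and Goldreich, 1988] B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17(2):230–261, 1988.

[Dudley, 1978] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6(6):899–929, 1978.

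[Erdős and Szekeres, 1935] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470, 1935.

[Gutiérrez-Basulto and Schockaert, 2018] V. Gutiérrez-Basulto and S. Schockaert. From knowledge graph embedding to ontology embedding? An analysis of the compatibility between vector space representations and rules. In *KR*, 2018.

[ICML, 2026] Faithful relational reasoning with region-based embeddings: Expressivity of convex coordinate-wise models. In *ICML*, 2026. https://icml.cc/virtual/2026/poster/66805.

[Pavlović and Sallinger, 2023] A. Pavlović and E. Sallinger. ExpressivE: A spatio-functional embedding for knowledge graph completion. In *ICLR*, 2023.

[Pavlović et al., 2025] A. Pavlović, E. Sallinger and S. Schockaert. Faithful differentiable reasoning with reshuffled region-based embeddings. In *KR*, pages 489–499, 2025.
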